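\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\allowdisplaybreaks
\newcommand{\pr}{{\rm pr}}
\newcommand{\var}{{\rm var}}
\def\mS{\mathcal{S}}
\def\mD{\mathcal{D}}
\def\mH{\mathcal{H}}
\def\mW{\mathcal{W}}
\def\mK{\mathcal{K}}
\def\T{{\mathrm{\scriptscriptstyle\top}}}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{lemma}{Lemma}
\renewcommand{\thelemma}{A.\arabic{lemma}}

\begin{document}

\begin{center}
{\large\bf Nearly Root-$n$ Inference from Nonignorable Non-Probability Samples with an Instrument and an Unknown Exponential Family}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\bigskip
\hrule

{\small
\begin{quotation}
\noindent
Methods for nonignorable non-probability samples usually specify how participation depends on the response. We leave this dependence unspecified, and assume an instrumental variable and a bounded design effect. The response of participants follows a natural exponential family whose base measure and natural parameter function are both unknown. We study a closed-form mass imputation estimator of the population mean that uses an independent simple random reference sample. Suppose the instrument has a density bounded above and below on a cube of any dimension, and the other covariates are categorical. If the natural parameter is nonconstant and H\"older continuous of any positive order in the instrument, the error is $n^{-1/2}$ up to a power of $\log n$, uniformly over participation mechanisms, where $n$ is the smaller sample size. Ordinary Wald intervals are uniformly valid once the non-probability sample is larger than the reference sample by a sufficient power of $\log n$. In that regime we also find the local minimax risk, including its constant, when the natural parameter has a positive Lipschitz density on an interval and the response is normal or has a positive continuous density on a bounded interval. The optimal rate is $\log n/(\sqrt n\log\log n)$, and the estimator does as well as any procedure that knows the distribution of the participants. Continuous covariates are covered under smoothness in those covariates and a larger non-probability sample.

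\vspace{0.3cm}
\noindent
KEY WORDS \ Adaptive estimation, instrumental variable, mass imputation, minimax risk, nonignorable participation mechanism, variance estimation.
\end{quotation}
}

\hrule
\bigskip

\section{Introduction}

Non-probability surveys collect many responses at little cost, but the process that brings people into them is unknown. A common remedy is to combine such a survey with a reference probability sample that shares its auxiliary variables. When participation is ignorable given those variables, the population mean can be estimated by weighting, mass imputation or doubly robust methods (Chen et al., 2020; Kim et al., 2021; Wu, 2022).

Participation often depends on the response itself. Kim and Morikawa (2023) treated this case with a parametric participation model. Liu et al.\ (2024) developed the two-sample theory, using a logistic participation model, a parametric outcome model for participants and an instrumental variable. They named nonparametric participation models as a direction for further work. Lee et al.\ (2026) allow an unknown function of the covariates in the logistic model, but the response still enters through a single coefficient. The dependence of participation on the response is the part of the model about which the data say least. It is therefore important to know how accurately the mean can be estimated when this dependence is left free.

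The missing data literature offers two routes. The first assumes a parametric model for the response in the whole population (Tang et al., 2003; Zhao and Ma, 2022). The second uses integral equations defined by the instrument (D'Haultf\oe uille, 2010). The work closest to ours is Li et al.\ (2023), who build on Santos (2011). They obtain root-$n$ inference when there is a \emph{representer}, that is, a function of the auxiliary variables whose conditional mean given the response and the non-instrumental covariates equals the response. They require its smoothness to exceed half the number of variables. Lee et al.\ (2023) and Bennett et al.\ (2022) also assume that an equation of this kind can be solved, which is essentially necessary for root-$n$ estimation (Severini and Tripathi, 2012). Chen and Pouzo (2015) allow slower rates, under conditions on the sieve approximation of the structural function, which here is the inverse participation probability.

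In this paper, we assume that the response of participants follows an exponential family with an unknown base measure, as in Rathouz and Gao (2009) and Luo and Tsai (2012), and we also leave its natural parameter function unknown. Participation may be any function of the response and the non-instrumental covariates that has a bounded conditional design effect. No representer is assumed to exist. Our contributions, stated here for a scalar natural parameter and categorical non-instrumental covariates, are the following.
\begin{itemize}
\item[(1)] The mean can be estimated at the parametric rate up to logarithms. If the instrument has a density bounded above and below on a cube, it suffices that the natural parameter be nonconstant and H\"older continuous. The H\"older exponent and the dimension affect only the power of the logarithm.
\item[(2)] If the non-probability sample is larger than the reference sample by a sufficient power of the logarithm, the imputed values can be treated as observed. The usual Wald interval is then valid uniformly over participation mechanisms.
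\item[(3)] In the same regime, we find the exact local minimax risk when the natural parameter has a positive Lipschitz density on an interval and the response satisfies a density and tail condition. No representer exists in this case, which includes normal linear regression on a uniform instrument. Our estimator attains the bound, although the bound applies to procedures that know the distribution of the participants.
\end{itemize}
The form of the estimator is familiar. It is a ridge-regularized representer estimator, related to generalized calibration (Chang and Kott, 2008) and to minimax affine estimation (Donoho, 1994). Nearly parametric rates are also known for analytic functions (Ibragimov, 2001). The new step is to show that an imputation function can have polynomially small bias for all participation mechanisms at once, while resolving the regression function only to logarithmic accuracy.

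Section 2 presents the estimator and its asymptotic properties, allowing continuous covariates and vector natural parameters. Section 3 establishes optimality. Section 4 discusses limitations, and the Appendix contains the proofs.

\section{Inferential Procedures}

We first describe the model and show that it identifies the mean. We then construct the estimator and study its error and its variance estimator.

\subsection{Problem setup}

Let $y$ be the response, $x=(u,z)$ the auxiliary variables and $R$ the participation indicator. Let $Q$ be the superpopulation distribution of $(x,y)$, and let $P$ be its distribution given $R=1$. We write $Pg$, $P(g\mid u)$ and $Qg$ for expectations, and put $\|g\|^2=Pg^2$. The data are
\[
\{(x_i,y_i),\ i\in\mS_A\}\ \cup\ \{(x_i,d_i^B),\ i\in\mS_B\}.
\]
The non-probability sample $\mS_A$ consists of $n_A$ independent draws from $P$. The reference sample $\mS_B$ consists of $n_B$ independent draws from $Q$, is independent of $\mS_A$, and has equal survey weights $d_i^B$; see Remark \ref{rem:design} for other designs. The target is $\mu=Qy$. All limits are taken as $n=\min(n_A,n_B)\to\infty$, with $\log n_A$ and $\log n_B$ of the same order. The letters $c$ and $C$ denote positive constants that may change from line to line.

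We make two structural assumptions.
\begin{itemize}
\item[(i)] The variable $z$ is an instrument: $\pr(R=1\mid x,y)=\pi(u,y)>0$. Hence $dQ/dP=w(u,y)$, where $w=\pr(R=1)/\pi$. For some constant $M$, the function $w$ belongs to
\[
\mW_M=\{w(u,y)>0:\ Pw=1,\ \ P(w^2\mid u)\le M\text{ for all }u\}.
\]
\item[(ii)] For some $r\ge1$, with $\phi(y)=(y,\ldots,y^r)^\T$,
\[
P(dy\mid x)=\exp[\eta(x)^\T\phi(y)-b_u\{\eta(x)\}]\,h_u(dy),
\]
where $b_u(e)=\log\int\exp(e^\T\phi)\,dh_u$. The degree $r$, the function $\eta$ and the measures $h_u$ are unknown.
\end{itemize}
The quantity $Pw^2$ is the design effect of the true weights. For categorical $u$, membership in some $\mW_M$ amounts to a bound on it. No continuity or monotonicity of $\pi$ is assumed. With $r=1$, model (ii) contains the generalized linear models with constant dispersion, for any link and any predictor. With $r=2$, it contains heteroscedastic normal regression. Its form holds for $P$ exactly when it holds for $Q$, because selection only changes $h_u$; this invariance was used by Chan (2013).

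We hold $P$ fixed and let $w$ vary. A statement holds \emph{uniformly} if it holds along every sequence $w=w_n\in\mW_M$. The following regularity conditions concern $P$ alone.
\begin{itemize}
\item[C1.] The covariate $u$ consists of a categorical variable with finitely many levels and $d\ge0$ continuous coordinates in $[0,1]^d$. Its density is bounded away from zero and infinity. So is the conditional density $p(z\mid u)$ with respect to some probability measure $\nu$. If $d\ge1$, then $p(z\mid u)$, $\eta(u,z)$ and $b_u\{\eta(u,z)\}$ have uniformly bounded continuous partial derivatives in the continuous coordinates of $u$, up to an integer order $s\ge1$.
\item[C2.] There are positive constants $c,C,H,\kappa$ such that $|\eta|\le H$ and the following hold for every $u$. The support $\Omega_u$ of $\eta$ given $u$ is a union of compact convex sets, each containing a ball of radius $c$ in $\mathbb R^r$. Moreover,
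\[
P(|\eta-e|\le\varrho\mid u)\ge c\varrho^\kappa\qquad(e\in\Omega_u,\ 0<\varrho\le1).
\]
Finally, $|b_u|\le C$ within distance $c$ of $\Omega_u$, and $\var_P(y\mid u)\ge c$.
\end{itemize}
Condition C2 requires the instrument to move the natural parameter over a set with interior. Corollary \ref{cor} gives simple sufficient conditions for it.

\subsection{Identifiability of the population mean}

Let $\partial_1$ denote differentiation in the first coordinate of the natural parameter, and define
\[
W(u,e)=\int w(u,y)\exp\{e^\T\phi(y)-b_u(e)\}\,h_u(dy).
\]

\begin{proposition}\label{prop:id}
Suppose (i), (ii) and C2 hold.
\begin{itemize}
\item[(a)] The density of $x$ under $Q$ relative to $P$ is $W\{u,\eta(x)\}$, and
\[
Q(y\mid x)=P(y\mid x)+\partial_1\log W\{u,\eta(x)\}.
\]
In particular, $\mu$ is identifiable.
\item[(b)] Uniformly over $w\in\mW_M$ and $u$, the function $W(u,\cdot)$ and its gradient are bounded on $\Omega_u$. There is also a set $U_w$ with $P(u\in U_w)\ge c$ such that $W(u,e)\ge c$ for $u\in U_w$ and $e\in\Omega_u$, where $c$ does not depend on $w$.
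\end{itemize}
\end{proposition}

Part (a) is a form of Tweedie's formula (Robbins, 1956; Efron, 2011). It involves a derivative with respect to the unknown function $\eta$, which can be estimated only slowly when it is rough or $z$ has many components. Our estimator does not estimate $\eta$.

\subsection{Estimation of the population mean}

For an imputation function $\delta(x)$, put $T\delta(u,y)=P(\delta\mid u,y)$ and $B(\delta)=\|T\delta-y\|$. Under (i), the Cauchy--Schwarz inequality gives
\begin{equation}\label{eq:bias}
|Q\delta-\mu|=|P\{w(T\delta-y)\}|\le M^{1/2}B(\delta).
\end{equation}
Thus $B(\delta)$ controls the bias for every mechanism, and it depends only on $P$.

Let $\mD$ be a $J$-dimensional space of functions of $x$. Let $\mH$ be a space spanned by $K$ functions of $(u,y)$ and containing the function $y$. Write $\|g\|_A^2=n_A^{-1}\sum_{i\in\mS_A}g(x_i,y_i)^2$, and let $\hat\Pi$ be least squares projection onto $\mH$ in the sample $\mS_A$. For $\lambda>0$, define
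\begin{equation}\label{eq:delta}
\hat B(\delta)=\|\hat\Pi(\delta-y)\|_A,\qquad
\hat\delta=\arg\min_{\delta\in\mD}\{\hat B(\delta)^2+\lambda^2\|\delta\|_A^2\}.
\end{equation}
If $X$ is the design matrix of $\mD$, the coefficient vector of $\hat\delta$ is $(X^\T\hat\Pi X+\lambda^2X^\T X)^{-1}X^\T y$. The point estimator and the estimated variance of the imputed values are
\[
\hat\mu=\frac1{\hat N_B}\sum_{i\in\mS_B}d_i^B\hat\delta(x_i),\qquad
\hat\sigma^2=\frac1{\hat N_B}\sum_{i\in\mS_B}d_i^B\{\hat\delta(x_i)-\hat\mu\}^2,
\]
where $\hat N_B=\sum_{i\in\mS_B}d_i^B$. Neither requires the value of $M$. The next proposition does not use model (ii).

\begin{proposition}\label{prop:oracle}
Suppose $Pe^{c|y|}<\infty$, $K\ge\log^3n$, and $\sup|\delta|\le CJ^{1/2}\|\delta\|$ for all $\delta\in\mD$. Suppose also that $\lambda\to0$, $(J+K)/\sqrt{n_A}=o(\lambda)$, and
\begin{equation}\label{eq:approx}
\sup_{\delta\in\mD,\ \|\delta\|=1}\ \inf_{f\in\mH}\|T\delta-f\|_A=o_p(\lambda).
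\end{equation}
\begin{itemize}
\item[(a)] With probability tending to one, $B(\hat\delta)\le2\hat B(\hat\delta)+\lambda(1+\|\hat\delta\|_A)$.
\item[(b)] If a nonrandom sequence $\delta_n\in\mD$ satisfies $B(\delta_n)=o(\lambda)$, then
\[
\|\hat\delta\|\le\|\delta_n\|+o_p(1+\|\delta_n\|),\qquad B(\hat\delta)=O_p\{\lambda(1+\|\delta_n\|)\}.
\]
\end{itemize}
\end{proposition}

For a given $M$, part (a) and \eqref{eq:bias} provide a bound on the bias that can be computed from the data.

From now on the two spaces are chosen as follows. Divide the range of $z$ into cells $Z_1,\ldots,Z_L$. Divide the range of $u$ into \emph{blocks}, each consisting of one categorical level and one cube of side $\Delta$. On each block and cell, a member of $\mD$ is a polynomial of degree less than $s$ in $u$. On each block, a member of $\mH$ is a polynomial of degree less than $2s$ in $u$ and at most $\lceil\log^3n\rceil$ in $y$. When $d=0$, the blocks are the levels, $\mD$ consists of step functions, and we set $s=1$ and $\Delta=0$.
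\begin{itemize}
\item[C3.] The cells satisfy $L=n^{o(1)}$, $\nu(Z_j)\ge c/L$, and
\[
\sup_u\big[P\{|\eta-P(\eta\mid u,\text{cell})|^2\mid u\}\big]^{1/2}=o\{(\log n)^{-\kappa-2}\}.
\]
\item[C4.] The tuning parameters satisfy $\lambda\to0$, $(J+K)/\sqrt{n_A}=o(\lambda)$ and $\Delta^s\le\lambda n^{-c}$.
\end{itemize}
Condition C3 is the only requirement on the regularity of $\eta$ as a function of $z$. The cells need to resolve $\eta$ only to logarithmic accuracy.

\subsection{Asymptotic properties and variance estimation}

\begin{theorem}\label{thm:main}
Suppose (i), (ii) and C1--C4 hold. The following statements hold uniformly over $\mW_M$.
\begin{itemize}
\item[(a)] $\hat\mu-\mu=O_p\{(\log n)^{\kappa+2}(n_B^{-1/2}+\lambda)\}$.
\item[(b)] If, in addition,
\begin{equation}\label{eq:under}
\sqrt{n_B}\,\lambda(\log n)^{\kappa+2}\to0\quad\text{and}\quad J\le n_B^{1-c},
\end{equation}
then $\sqrt{n_B}(\hat\mu-\mu)/\hat\sigma\overset d\to N(0,1)$.
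\end{itemize}
\end{theorem}

\begin{corollary}\label{cor}
Suppose (i) and (ii) hold with $r=1$, and $u$ has finitely many levels. At each level, suppose that $h_u$ is not a point mass and that $z$ has a density under $P$ bounded away from zero and infinity on $[0,1]^D$. Suppose that each $\eta(u,\cdot)$ is nonconstant, is H\"older continuous with exponent $\gamma\in(0,1]$, and takes values in the interior of $\{b_u<\infty\}$. Use a regular grid of cells with side of order $(\log n)^{-(D/\gamma+3)/\gamma}$, and take $\lambda=(J+K)\log n/\sqrt{n_A}$. Then, for a constant $A$ depending only on $D$ and $\gamma$,
\[
\hat\mu-\mu=O_p\{n^{-1/2}(\log n)^A\}
\]
uniformly over $\mW_M$. If $n_A\ge n_B(\log n_B)^{2A}$, the interval $\hat\mu\pm z_{1-\alpha/2}\,\hat\sigma/\sqrt{n_B}$ has coverage tending to $1-\alpha$ uniformly, where $z_{1-\alpha/2}$ is the normal quantile.
\end{corollary}

The usual nonparametric rate for the regression function in this setting is $n^{-\gamma/(2\gamma+D)}$, whose exponent can be arbitrarily close to zero. The mean escapes this rate for the following reason. For every $w$, the function $e^{b_u}W(u,\cdot)$ is a Laplace transform, and so is extremely close to a polynomial of degree $O(\log n)$. Removing the bias for all $w$ therefore requires only logarithmically many linear equations on $\delta$. Coarsening $z$ into cells perturbs the matrix of these equations slightly, and the perturbed equations can still be solved \emph{exactly}. Coarsening costs a little variance and adds no bias of its own. Criterion \eqref{eq:delta} finds an approximate solution because $T\delta$ is analytic in $y$, however rough $\eta$ may be.

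\begin{remark}\label{rem:design}
{\rm Under \eqref{eq:under}, the proof shows that $\sup_{w\in\mW_M}|Q\hat\delta-\mu|=o_p(n_B^{-1/2})$. This statement involves $\mS_A$ alone. For a complex reference design independent of $\mS_A$, what remains is the standard problem of estimating the mean of the known variable $\hat\delta(x)$.}
\end{remark}

\section{Minimax Optimality}

We now show that a logarithmic loss can be unavoidable, and we determine it exactly under one further condition.
\begin{itemize}
\item[C5.] We have $r=1$. Given $u$, the variable $\eta$ has a density $p_u$ under $P$ on $\Omega_u=[\alpha_u,\beta_u]$, which is bounded away from zero and Lipschitz, uniformly in $u$. In addition, one of the following holds.
\begin{itemize}
\item[--] For some $\tau\in[2,\infty)$, every $h_u$ has a density between $c\exp(-C|y|^\tau)$ and $C\exp(-c|y|^\tau)$.
\item[--] All $h_u$ are supported on a fixed bounded interval, and $h_u(dy)\ge c\,dy$ on a fixed subinterval. In this case we put $\tau=\infty$.
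\end{itemize}
\end{itemize}
Under C5 we take $\kappa=1$. Let $q_u$ be the continuous density of $\eta$ on $\Omega_u$ given $u$ under $Q$, and define
\[
\Lambda(w)=Q\left\{\frac{q_u(\alpha_u)+q_u(\beta_u)}{\beta_u-\alpha_u}\right\},\quad
k_n=\frac{\log n_B}{2(1-1/\tau)\log\log n_B},\quad
\sigma_n(w)=k_n\sqrt{\frac{\Lambda(w)}{n_B}}.
\]

\begin{theorem}\label{thm:sharp}
Suppose (i), (ii), C1--C5 and \eqref{eq:under} hold, with $\lambda=n_B^{-1/2+o(1)}$.
\begin{itemize}
\item[(a)] Uniformly over $\mW_M$, $(\hat\mu-\mu)/\sigma_n(w)\overset d\to N(0,1)$.
\item[(b)] Let $w_0\in\mW_M$ be bounded away from zero, and let
\[
\mathcal N_n=\{w(u,y)>0:\ Pw=1,\ \sup|w-w_0|\le1/\log n\}.
\]
For every bounded, continuous, nondecreasing $\ell:[0,\infty)\to[0,\infty)$,
\[
\lim_{n\to\infty}\ \inf_{\tilde\mu}\ \sup_{w\in\mathcal N_n}
\mathbb E_w\,\ell\left\{\frac{|\tilde\mu-\mu|}{\sigma_n(w_0)}\right\}=\mathbb E\,\ell\{|N(0,1)|\}.
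\]
The infimum is over all estimators, including those that use $P$ and $w_0$. The limit is attained by $\hat\mu$.
\item[(c)] No function $\delta(x)$ with $\|\delta\|<\infty$ solves the representer equation $T\delta=y$.
\end{itemize}
\end{theorem}

The estimator does not use $\eta$, $h_u$, $\tau$ or the endpoints. It nevertheless attains the correct constant, which differs by a factor of two between normal responses ($\tau=2$) and bounded responses ($\tau=\infty$) with the same $\Lambda$.

The tuning conditions can be met with $\lambda=n_B^{-1/2}(\log n)^{-4}$. In the setting of Corollary \ref{cor}, it is then enough that $n_A/n_B$ exceed a sufficiently large power of $\log n_B$. When $d\ge1$, it is enough that $s>d/2$ and $n_A\ge n_B^{1+d/s+\varepsilon}$ for some $\varepsilon>0$. To see this, take $\Delta^s$ of order $n_B^{-1/2-2c}$ with $c$ small, so that $J+K=n_B^{(1/2+2c)d/s+o(1)}$.

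As an example, suppose there is no $u$, and participants follow a normal linear regression on $z$ with slope $\xi\ne0$ and error variance $\sigma^2$. Let $z$ have a positive Lipschitz density on $[z_0,z_1]$, and let $q$ be its population density. Then $\eta=\xi z/\sigma^2$, and the optimal asymptotic standard error is
\[
\frac{\sigma^2}{|\xi|}\left\{\frac{q(z_0)+q(z_1)}{z_1-z_0}\right\}^{1/2}\frac{\log n_B}{\sqrt{n_B}\,\log\log n_B}.
\]
Since the lower bound allows $P$ to be known, recruiting more participants cannot reduce it.

\section{Additional Remarks}

Under an instrument and an exponential family of unknown form, the mean can be estimated at nearly the parametric rate without specifying the participation mechanism, the regression function or the response distribution. Assumptions (i) and (ii) remain substantive. The bias bound of Proposition \ref{prop:oracle}(a) is available without (ii), but our rates are not. Condition C2 excludes instruments with finitely many values.

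Three questions are left open. When $n_A$ and $n_B$ are of the same order, Corollary \ref{cor} gives the rate only up to logarithms, and we have not proved a limit distribution. For continuous $u$, we do not claim that the required size of $\mS_A$ is necessary. Finally, the results are asymptotic, and the logarithmic powers in the tuning conditions have not been optimized. The choice of tuning parameters at practical sample sizes needs numerical study.

\setcounter{equation}{0}
\def\theequation{A.\arabic{equation}}

\section*{Appendix: Proofs}

\subsection*{A.1 \ Proof of Proposition \ref{prop:id}}

Fix $u$ and write $f_e=\exp\{e^\T\phi-b_u(e)\}$. Let $\bar f$ be the density of $y$ given $u$ under $P$ with respect to $h_u$, which is the average of $f_\eta$ over $\eta$ given $u$. By convexity and C2, $b_u$ has a bounded gradient and is Lipschitz on $\Omega_u$. Evaluating $b_u$ at distance $c$ from $e$ along the coordinate axes gives, for a smaller $c$,
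\begin{equation}\label{eq:tail}
\int e^{c|\phi|}f_e\,dh_u\le C\qquad(e\in\Omega_u).
\end{equation}
If $\eta\in\Omega_u$ and $|\eta-e|\le(1+|\phi(y)|)^{-1}$, then $f_\eta(y)\ge cf_e(y)$. Hence $\bar f\ge c(1+|\phi|)^{-\kappa}f_e$ by C2. For small $c'>0$, it follows that
\[
\int we^{c'|\phi|}f_e\,dh_u\le M^{1/2}\Big(\int e^{2c'|\phi|}f_e^2/\bar f\,dh_u\Big)^{1/2}\le C.
\]
Thus $W(u,\cdot)$ is smooth near $\Omega_u$ and is bounded on $\Omega_u$ together with its gradient. Also,
\begin{equation}\label{eq:deriv}
\partial_1W(u,e)=\int w\{y-\partial_1b_u(e)\}f_e\,dh_u .
\end{equation}
The density ratio of $x$ is $P(w\mid x)=W(u,\eta)$, and $Q(dy\mid x)=wf_\eta\,dh_u/W$. Since $P(y\mid x)=\partial_1b_u(\eta)$, equation \eqref{eq:deriv} gives the formula in (a). Fix any representation of $P$ satisfying (ii) and C2. The distribution of $x$ under $Q$ then determines $W$ on $\Omega_u$. It also determines the gradient there, because $\Omega_u$ is the closure of its interior. This proves identifiability.

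Let $U_w=\{u:P(w\mid u)\ge1/2\}$. Since $1=Pw\le1/2+M^{1/2}P(U_w)$, this set has probability at least $c$. By \eqref{eq:tail} and the Cauchy--Schwarz inequality, there is a constant $Y_0$ such that $P\{wI(|y|\le Y_0)\mid u\}\ge1/4$ on $U_w$. For $|y|\le Y_0$ we have $f_e\ge c\bar f$. Hence $W\ge c$ on $U_w$. \qed

\subsection*{A.2 \ Proof of Proposition \ref{prop:oracle}}

Let $\psi$ be an orthonormal basis vector of $\mD$, and write $\delta=\theta^\T\psi$, so that $|\theta|=\|\delta\|$. The supremum condition gives $|\psi|^2\le CJ$. The sample Gram matrix of $\psi$ differs from the identity by a matrix whose expected squared Frobenius norm is at most $CJ^2/n_A\to0$. Therefore
\begin{equation}\label{eq:gram}
\|\delta\|_A=\{1+o_p(1)\}\|\delta\|\quad\text{uniformly over }\mD.
\end{equation}

Given the values $(u_i,y_i)$, the vectors $\psi(x_i)-T\psi(u_i,y_i)$ are independent and centred, with second moments at most $CJ$. The projection $\hat\Pi$ has trace at most $K$. Hence
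\[
\mathbb E\sum_{j=1}^J\|\hat\Pi(\psi_j-T\psi_j)\|_A^2\le CJK/n_A=o(\lambda^2).
\]
Together with \eqref{eq:approx} and $y\in\mH$, this gives, uniformly over $\mD$,
\begin{equation}\label{eq:emp}
\big|\hat B(\delta)-\|T\delta-y\|_A\big|\le o_p(\lambda)\|\delta\|.
\end{equation}

We next compare $\|T\delta-y\|_A$ with $B(\delta)$. Put $g=((T\psi)^\T,y)^\T I(y^2\le K)$, so that $|g|^2\le C(J+K)$. Let $\Sigma=Pgg^\T$, and let $\hat\Sigma$ be its sample version. Choose $\epsilon_n=o(\lambda^2)$ with $(J+K)^2/n_A=o(\epsilon_n)$, and put $\Gamma=\Sigma+\epsilon_nI$. Then
\[
\mathbb E\|\Gamma^{-1/2}(\hat\Sigma-\Sigma)\Gamma^{-1/2}\|_F^2
\le\frac{P(g^\T\Gamma^{-1}g)^2}{n_A}
\le\frac{C(J+K)(J+1)}{n_A\epsilon_n}\to0.
\]
With probability tending to one, we thus have $\Sigma\preceq2\hat\Sigma+\epsilon_nI$ and $\hat\Sigma\preceq2\Sigma+\epsilon_nI$. Apply these inequalities to the vector $(\theta^\T,-1)^\T$.

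Since $K\ge\log^3n$, the probability of $y^2>K$ is smaller than every negative power of $n$. With probability tending to one no sample point is truncated, and truncation changes $B(\delta)$ by $o(\lambda)(1+\|\delta\|)$. Using \eqref{eq:emp}, we obtain, uniformly over $\mD$,
\begin{equation}\label{eq:two}
\begin{aligned}
B(\delta)&\le2\hat B(\delta)+o_p(\lambda)(1+\|\delta\|),\\
\hat B(\delta)&\le2B(\delta)+o_p(\lambda)(1+\|\delta\|).
\end{aligned}
\end{equation}
Part (a) follows from \eqref{eq:gram} and \eqref{eq:two}. For (b), comparing the criterion at $\hat\delta$ and at $\delta_n$ gives
\[
\{\hat B(\hat\delta)^2+\lambda^2\|\hat\delta\|_A^2\}^{1/2}\le\lambda\|\delta_n\|+o_p(\lambda)(1+\|\delta_n\|).
\]
Both claims now follow from \eqref{eq:gram} and \eqref{eq:two}. \qed

\subsection*{A.3 \ Two approximation lemmas}

We use two classical results.
\begin{itemize}
\item Bernstein's theorem (Trefethen, 2013, Theorem 8.2). Suppose a function is analytic and bounded by $A$ inside the ellipse with foci $\pm1$ whose semi-axes sum to $\rho>1$. Then it is within $2A\rho^{-m}/(\rho-1)$ of a polynomial of degree $m$ on $[-1,1]$.
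\item Markov's inequality (Wilhelmsen, 1974). On a convex body of minimal width $\omega$, a polynomial $t$ of degree at most $k$ satisfies $\sup|\nabla t|\le4k^2\omega^{-1}\sup|t|$.
\end{itemize}
Put $a(u,z)=p(z\mid u)\exp[-b_u\{\eta(u,z)\}]$, which is bounded away from zero and infinity. By Bayes' formula,
\begin{equation}\label{eq:bayes}
T\delta(u,y)=\frac{\int\delta\,e^{\eta^\T\phi(y)}a\,d\nu}{\int e^{\eta^\T\phi(y)}a\,d\nu}.
\end{equation}
When $d=0$, all expansions in $u$ below are omitted. Note also that C4 implies $\lambda\ge n_A^{-1/2}$ for large $n$.

\begin{lemma}\label{lem:analytic}
Under (ii) and C1--C4, the conditions of Proposition \ref{prop:oracle} hold.
\end{lemma}

\begin{proof}
The tail condition follows from \eqref{eq:tail}. By C1, C3 and the equivalence of norms on polynomials of fixed degree, every block $U$ satisfies
\begin{equation}\label{eq:block}
P(U)\sup_{u\in U,\,z}\delta^2\le CL\,P\{\delta^2I(u\in U)\}\qquad(\delta\in\mD).
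\end{equation}
This gives the supremum condition, and hence \eqref{eq:gram}. It remains to prove \eqref{eq:approx}.

Let $Y=(A_1\log n)^{1/r}$. For $A_1$ large, all sampled responses lie in $[-Y,Y]$ with probability tending to one. Consider complex $y$ with $|y|\le2Y$ and $|{\rm Im}\,y|\le cY^{1-r}$. For small $c$ we have $|{\rm Im}\,\eta^\T\phi(y)|\le\pi/3$. The modulus of the denominator in \eqref{eq:bayes} is then at least half the integral of the modulus of its integrand. Consequently, $P(z\in Z_j\mid u,y)$ and its derivatives in $u$ up to order $s$ extend analytically to this region, where they are bounded by $C(\log n)^s$.

The region contains the ellipse for $[-Y,Y]$ with $\rho=1+c/\log n$. On each block, expand $P(z\in Z_j\mid u,y)$ in $u$ to degree $s-1$, and apply Bernstein's theorem to the coefficients with $m=\lceil\log^3n\rceil$. For $|y|\le Y$, the total error is at most
\[
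e_n=(\log n)^C\{\Delta^s+\exp(-c\log^2n)\}.
\]
Multiply these approximations by the polynomials that define $\delta$ on the cells, and add over $j$. The result is a function $f\in\mH$ with $|T\delta-f|\le Le_n\sup_{u\in U,z}|\delta|$ on each block $U$, for $|y|\le Y$. By \eqref{eq:gram}, with probability tending to one every block has sample frequency at most $2P(U)$. Then \eqref{eq:block} gives $\|T\delta-f\|_A\le CL^{3/2}e_n\|\delta\|$, and $L^{3/2}e_n=o(\lambda)$.
\end{proof}

The next lemma is the main step. Write $\|g\|_u^2=P(g^2\mid u)$, and define
\[
I_k(u)=\sup_t\frac{\{\int\partial_1t(\eta)\,a\,d\nu\}^2}{\|t(\eta)e^{-b_u(\eta)}\|_u^2},
\]
where $t$ ranges over the nonzero polynomials on $\mathbb R^r$ of total degree at most $k$.

\begin{lemma}\label{lem:rep}
Suppose (ii) and C1--C4 hold, and $1\le k=O(\log n)$. Then $I_k(u)\le Ck^{2\kappa+4}$. There are functions $\delta^*(x)$ and $\delta_n\in\mD$ such that $\sup|\delta^*|\le n^{o(1)}$,
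\[
\|\delta_n-\delta^*\|=o(\lambda),\qquad\|\delta_n\|\le\{1+o(1)\}(PI_k)^{1/2}+o(1),
\]
and, for all $u$ and $y$,
\begin{equation}\label{eq:point}
|T\delta^*-y|\le(\sup|\delta^*|+|y|)\,\frac{(H|\phi(y)|)^k}{k!}\,e^{2H|\phi(y)|}.
\end{equation}
\end{lemma}

\begin{proof}
\emph{Step 1: polynomial inequalities.} Let $t$ have degree at most $k$, and let $\bar t=\sup_{\Omega_u}|t|$. Repeated use of Markov's inequality bounds the $j$th derivatives of $t$ in any unit directions by $(Ck^2)^j\bar t$ on $\Omega_u$. Taylor's formula extends these bounds, up to a constant factor, to points within $k^{-2}$ of $\Omega_u$. It also shows that
\[
|t(e)-t(e')|\le Ck^2\bar t\,|e-e'|\qquad(e,e'\in\Omega_u),
\]
the case $|e-e'|>k^{-2}$ being trivial. Thus $|t|\ge\bar t/2$ on the part of $\Omega_u$ within $c/k^2$ of a maximizer. By C2, $\bar t\le Ck^\kappa\|t(\eta)\|_u$. This proves the bound on $I_k$. It also shows that $g=te^{-b_u}$ has Lipschitz constant at most $Ck^{\kappa+2}\|g\|_u$ on $\Omega_u$.

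\emph{Step 2: coarsening.} Let $\Pi_u$ be conditional expectation given the cell, under $P(\cdot\mid u)$. Let $\eta'$ be a conditionally independent copy of $\eta$ given $u$ and the cell. Then
\[
\|g-\Pi_ug\|_u^2=\tfrac12\mathbb E[\{g(\eta)-g(\eta')\}^2\mid u]
\le Ck^{2\kappa+4}\|g\|_u^2\,P(|\eta-\Pi_u\eta|^2\mid u).
\]
By C3, uniformly over $u$ and $t$,
\begin{equation}\label{eq:iso}
\|\Pi_ug\|_u=\{1+o(1)\}\|g\|_u.
\end{equation}

\emph{Step 3: exact moment equations.} In each block $U$, choose $u_0$ with $I_k(u_0)\le P(I_k\mid u\in U)$. By \eqref{eq:iso}, there is a basis $t_1,\ldots,t_m$ of the polynomials of degree at most $k$ for which the step functions $g_j(z)=\Pi_{u_0}(t_je^{-b_{u_0}})$ are orthonormal under $P(\cdot\mid u_0)$. Here $m\le(k+1)^r$, $\sup|g_j|\le CL^{1/2}$ and $\sup_{\Omega_{u_0}}|t_j|\le Ck^\kappa$. For $u\in U$, define
\begin{align*}
G_{ij}(u)&=\int t_i\{\eta(u,z)\}g_j(z)a(u,z)\,d\nu,\\
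\xi_i(u)&=\int\partial_1t_i\{\eta(u,z)\}a(u,z)\,d\nu.
\end{align*}
Then $G(u_0)=I$, and \eqref{eq:iso} gives $|\xi(u_0)|\le\{1+o(1)\}I_k(u_0)^{1/2}$.

For $\nu$-almost every $z$, the point $\eta(u,z)$ is within $C\Delta=o(k^{-2})$ of $\Omega_{u_0}$. By Step 1 and C1, $G$, $\xi$ and their derivatives up to order $s$ are bounded on $U$ by a power of $\log n$. Since $\Delta$ is at most a negative power of $n$, we have $G(u)=I+o(1)$ in operator norm. Hence $\theta(u)=G(u)^{-1}\xi(u)$ and its derivatives up to order $s$ are also bounded by a power of $\log n$.

Put $\delta^*(u,z)=\sum_j\theta_j(u)g_j(z)$. Then $\sup|\delta^*|\le n^{o(1)}$. For every $u$ and every polynomial $t$ of degree at most $k$,
\begin{equation}\label{eq:exact}
\int\{\delta^*t(\eta)-\partial_1t(\eta)\}\,a\,d\nu=0.
\end{equation}
Obtain $\delta_n\in\mD$ by replacing $\theta$ with its Taylor polynomial of degree $s-1$ at $u_0$. Then $\|\delta_n-\delta^*\|\le(\log n)^C\Delta^s=o(\lambda)$. Moreover, $p(z\mid u)/p(z\mid u_0)=1+O(\Delta)$ and $|\theta(u)-\xi(u_0)|=o(1)$. These facts and the choice of $u_0$ give the bound on $\|\delta_n\|$.

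\emph{Step 4: the bias.} By \eqref{eq:bayes},
\[
T\delta^*-y=\frac{\int\{\delta^*e^{\eta^\T\phi}-\partial_1e^{\eta^\T\phi}\}\,a\,d\nu}{\int e^{\eta^\T\phi}a\,d\nu}.
\]
Let $R_k(v)=\sum_{j>k}v^j/j!$. By \eqref{eq:exact}, the Taylor polynomial of degree $k$ of the exponential contributes nothing to the numerator. The expression in braces can therefore be replaced by $\delta^*R_k(\eta^\T\phi)-yR_{k-1}(\eta^\T\phi)$. Both remainders are at most $(H|\phi|)^ke^{H|\phi|}/k!$ in absolute value. The denominator is at least $e^{-H|\phi|}\int a\,d\nu$. This proves \eqref{eq:point}.
\end{proof}

\subsection*{A.4 \ Proofs of Theorem \ref{thm:main} and Corollary \ref{cor}}

Apply Lemma \ref{lem:rep} with $k=\lceil A_2\log n\rceil$, and split according to whether $|\phi|>A_1\log n$. On that event, use $|T\delta^*-y|\le n^{o(1)}+|y|$ and \eqref{eq:tail}. For $A_1$ large, its contribution to $B(\delta^*)$ is $O(1/n_A)$. On the complement, if $A_2\ge e^2HA_1$, then \eqref{eq:point} and $k!\ge(k/e)^k$ give the bound $n^{2HA_1-A_2+o(1)}$. This is $O(1/n_A)$ for $A_2$ large.

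Since $T$ is a contraction, $B(\delta_n)\le B(\delta^*)+\|\delta_n-\delta^*\|=o(\lambda)$. Lemma \ref{lem:analytic} and Proposition \ref{prop:oracle}(b) now yield
\begin{equation}\label{eq:rates}
\|\hat\delta\|=O_p\{(\log n)^{\kappa+2}\},\qquad B(\hat\delta)=O_p\{\lambda(\log n)^{\kappa+2}\}.
\end{equation}
These bounds do not involve $w$. Given $\mS_A$, the estimator $\hat\mu$ has mean $Q\hat\delta$ and variance $\var_Q(\hat\delta)/n_B$. By Proposition \ref{prop:id}(b), $\var_Q(\hat\delta)\le C\|\hat\delta\|^2$. Part (a) follows from \eqref{eq:bias} and \eqref{eq:rates}.

Under \eqref{eq:under}, we have $Q\hat\delta-\mu=o_p(n_B^{-1/2})$ and $\sup|\hat\delta|=o_p(n_B^{1/2})$. Proposition \ref{prop:id}(b) also gives
\begin{align*}
\var_Q(\hat\delta)&\ge cP\{I(u\in U_w)\var_P(\hat\delta\mid u)\}
\ge cP\{I(u\in U_w)\var_P(T\hat\delta\mid u)\}\\
&\ge c\big[\tfrac12P\{I(u\in U_w)\var_P(y\mid u)\}-B(\hat\delta)^2\big].
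\end{align*}
The last expression is bounded away from zero with probability tending to one. Thus $\sup|\hat\delta|/\{n_B\var_Q(\hat\delta)\}^{1/2}=o_p(1)$. Conditionally on $\mS_A$, the Berry--Esseen theorem gives asymptotic normality, and Chebyshev's inequality gives $\hat\sigma^2/\var_Q(\hat\delta)\to1$ in probability. This proves (b).

In the corollary, $\Omega_u$ is the range of a nonconstant continuous function on a cube, and so is a nondegenerate compact interval. The event $|\eta-e|\le\varrho$ contains the points of the cube within $c\varrho^{1/\gamma}$ of a preimage of $e$. Hence C2 holds with $\kappa=D/\gamma$. The oscillation of $\eta$ on each cell is $O\{(\log n)^{-\kappa-3}\}$, which gives C3. Conditions C1 and C4 are immediate, and $J+K$ is bounded by a power of $\log n$ depending only on $D$ and $\gamma$. Both conclusions follow from the theorem for $A$ large enough. \qed

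\subsection*{A.5 \ Proof of Theorem \ref{thm:sharp}}

Let $\mK(\eta,e)$ be the reproducing kernel of the polynomials of degree at most $k$ in $L^2([\alpha_u,\beta_u],d\eta)$, whose norm we denote by $\|\cdot\|_2$. Define
\[
\zeta_k(u,\eta)=\mK(\eta,\beta_u)-\mK(\eta,\alpha_u).
\]
All estimates below are uniform in $u$, which we often suppress.

On $[-1,1]$ we have $\mK(\eta,1)=\sum_{j\le k}(j+\frac12)P_j(\eta)$, where the $P_j$ are the Legendre polynomials. The Christoffel--Darboux formula gives
\[
(1-\eta)\mK(\eta,1)=(k+1)\{P_k(\eta)-P_{k+1}(\eta)\}/2.
\]
After rescaling, for either endpoint $e$,
\begin{equation}\label{eq:kernel}
\begin{gathered}
\sup|\mK(\cdot,e)|=\|\mK(\cdot,e)\|_2^2=\frac{(k+1)^2}{\beta-\alpha},\qquad
|\mK(\alpha,\beta)|=\frac{k+1}{\beta-\alpha},\\
\|(\eta-e)\mK(\eta,e)\|_2=O(k^{1/2}).
\end{gathered}
\end{equation}
Let $g$ be bounded and Lipschitz, and let $t$ be a polynomial of degree at most $k$. Writing $g=g(e)+\{g-g(e)\}$ gives
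\[
\int\mK(\eta,e)tg\,d\eta=t(e)g(e)+O(k^{1/2}\|t\|_2).
\]
Integration by parts, and the choice $t=\zeta_k$, give respectively
\begin{align}
\int t'g\,d\eta&=\int\zeta_ktg\,d\eta+O(k^{1/2}\|t\|_2),\label{eq:parts}\\
\int\zeta_k^2g\,d\eta&=k^2\,\frac{g(\alpha)+g(\beta)}{\beta-\alpha}+O(k^{3/2}).\label{eq:mass}
\end{align}
Use \eqref{eq:parts} with $g=p_ue^{-b_u}$, and \eqref{eq:mass} with $g=p_uW$. In view of Proposition \ref{prop:id}(b), we obtain, uniformly over $\mW_M$,
\begin{equation}\label{eq:info}
I_k(u)^{1/2}\le\|\zeta_k\|_u+O(k^{1/2}),\qquad Q\zeta_k^2=\Lambda(w)k^2+O(k^{3/2}),
\end{equation}
and $c\le\Lambda(w)\le C$. In particular, $\|\zeta_k\|^2=\Lambda(1)k^2+O(k^{3/2})$.

\begin{lemma}\label{lem:pert}
Let $F(u,\eta)$ be bounded and Lipschitz in $\eta$, uniformly in $u$. There is a function $v(u,y)$ such that, with $V=P(v\mid x)$,
\begin{gather*}
Pv=0,\qquad\sup|v|\le C^kk^{k(1-1/\tau)},\qquad\sup|V|=O(k^2),\\
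\|V-F\zeta_k\|=O(k^{1/2}),\qquad P(vy)=P(F\zeta_k^2)+O(k^{3/2}).
\end{gather*}
\end{lemma}

\begin{proof}
If $\tau<\infty$, put $y_0=0$ and $Y=k^{1/\tau}$. If $\tau=\infty$, let $[y_0-Y,y_0+Y]$ be the subinterval in C5. In both cases, $h_u(dy)\ge C^{-k}dy$ on $[y_0-Y,y_0+Y]$.

Put $\omega=Y/(k+1)$. Let $\chi$ be the density of $y_0$ plus the sum of $k+1$ independent uniform variables on $[-\omega,\omega]$. It is supported on the interval above, and its weak derivatives satisfy $|\chi^{(j)}|\le\omega^{-j-1}$ for $j\le k$. Define
\[
E(\eta)=e^{-b_u(\eta)}\int e^{\eta y}\chi(y)\,dy
=e^{\eta y_0-b_u(\eta)}\left\{\frac{\sinh(\omega\eta)}{\omega\eta}\right\}^{k+1}.
\]
Because $\tau\ge2$, the quantity $(k+1)\omega^2$ is bounded. Hence $\log E$ and its derivative are bounded on $[\alpha,\beta]$, uniformly in $k$. Let
\[
t(\eta)=\frac{F(\beta)}{E(\beta)}\mK(\eta,\beta)-\frac{F(\alpha)}{E(\alpha)}\mK(\eta,\alpha)=\sum_{j=0}^kt_j\eta^j.
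\]
This polynomial is $O(k^2)$ on a subinterval of $[-H,H]$ whose length is bounded below. Therefore $|t_j|\le C^k$.

Let $v(u,\cdot)$ be the density of the signed measure $\sum_j(-1)^jt_j\chi^{(j)}(y)\,dy$ with respect to $h_u$. It satisfies the stated supremum bound. Integration by parts gives $V=tE$ exactly, so $\sup|V|=O(k^2)$. The last estimate in \eqref{eq:kernel} gives $\|V-F\zeta_k\|=O(k^{1/2})$.

As in \eqref{eq:deriv}, $P(vy\mid x)=b_u'V+tE'+t'E$. The first two terms have expectation $O(k)$, since $\|t\|_2=O(k)$. By \eqref{eq:parts} with $g=Ep_u$, the third has expectation
\[
P(\zeta_kV)+O(k^{3/2})=P(F\zeta_k^2)+O(k^{3/2}).
\]
Finally, \eqref{eq:parts} with $t=1$ gives $P(F\zeta_k)=O(k^{1/2})$, so $Pv=PV=O(k^{1/2})$. Subtracting this constant from $v$ preserves all the other estimates.
\end{proof}

Fix $\varepsilon\in(0,1)$, and put $k_\pm=\lfloor(1\pm\varepsilon)k_n\rfloor$. For $k=k_\pm$,
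\begin{equation}\label{eq:size}
C^k=n_B^{o(1)},\qquad k^{k(1-1/\tau)}=n_B^{(1\pm\varepsilon)/2+o(1)}.
\end{equation}

\medskip\noindent\emph{Proof of (a).} Apply Lemma \ref{lem:rep} with $k=k_+$. The upper tail bound in C5 gives $\|(1+|y|)|y|^ke^{2H|y|}\|\le C^kk^{k/\tau}$. By \eqref{eq:point} and \eqref{eq:size},
\[
B(\delta^*)\le n_B^{-(1+\varepsilon)/2+o(1)}=o(\lambda).
\]
Hence $B(\delta_n)=o(\lambda)$. Proposition \ref{prop:oracle}(b) and \eqref{eq:info} yield
\begin{equation}\label{eq:upper}
\|\hat\delta\|^2\le\{1+o_p(1)\}\Lambda(1)k_+^2,\qquad B(\hat\delta)=O_p(\lambda k_n).
\end{equation}
Now apply Lemma \ref{lem:pert} with $F=1$ and $k=k_-$. By \eqref{eq:size}, $\sup|v|\,B(\hat\delta)=o_p(1)$. Therefore
\[
P(\hat\delta V)=P(vT\hat\delta)=P(vy)+o_p(1).
\]
It follows that $P(\hat\delta\zeta_{k_-})=\|\zeta_{k_-}\|^2+O_p(k_n^{3/2})$. Combining this with \eqref{eq:upper} gives
\[
\|\hat\delta-\zeta_{k_-}\|^2=\|\hat\delta\|^2-\|\zeta_{k_-}\|^2+O_p(k_n^{3/2})\le\{4\varepsilon\Lambda(1)+o_p(1)\}k_n^2 .
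\]
Since $W\le C$, equation \eqref{eq:info} shows that $|Q\hat\delta^2/k_n^2-\Lambda(w)|\le C\varepsilon^{1/2}+o_p(1)$, uniformly over $\mW_M$. Also, $Q\hat\delta=\mu+o_p(1)=O_p(1)$. As $\varepsilon$ is arbitrary,
\[
\var_Q(\hat\delta)/\{\Lambda(w)k_n^2\}\to1
\]
in probability, uniformly. The normal limit established in Section A.4 now proves (a).

\medskip\noindent\emph{Proof of (b).} The sets $\mathcal N_n$ lie in a fixed class $\mW_{M'}$, and $\Lambda(w)\to\Lambda(w_0)$ uniformly over them. Part (a) therefore gives the upper bound, attained by $\hat\mu$.

For the lower bound, let $W_0$ and $Q_0$ correspond to $w_0$, and write $\Lambda_0=\Lambda(w_0)$. Apply Lemma \ref{lem:pert} with $F=W_0$ and $k=k_-$, and define
\[
w_\vartheta=w_0+\frac{\vartheta v}{k(\Lambda_0n_B)^{1/2}}.
\]
By \eqref{eq:size}, $w_\vartheta\in\mathcal N_n$ for each fixed $\vartheta\in\mathbb R$ and all large $n$. The distribution of $\mS_A$ does not depend on $\vartheta$. Each reference observation has likelihood ratio $1+\vartheta S(x)/\sqrt{n_B}$ relative to $Q_0$, where $S=V/(k\Lambda_0^{1/2}W_0)$. Since $W_0$ is bounded away from zero, Lemma \ref{lem:pert} and \eqref{eq:info} give
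\[
Q_0S=0,\qquad Q_0S^2\to1,\qquad\sup|S|=O(k).
\]
The log likelihood ratio is therefore $\vartheta N_n-\vartheta^2/2+o_p(1)$, with $N_n\overset d\to N(0,1)$ under $w_0$. The corresponding means satisfy
\[
\frac{\mu_\vartheta-\mu_0}{\sigma_n(w_0)}=\frac{\vartheta P(vy)}{kk_n\Lambda_0}\to(1-\varepsilon)\vartheta .
\]

We apply the local asymptotic minimax theorem (van der Vaart and Wellner, 1996, Theorem 3.11.5). For experiments with this likelihood expansion and a normalized parameter tending to $a\vartheta$, it states that the supremum over finite sets of values of $\vartheta$ of the lower limit of the maximum risk is at least $\mathbb E\,\ell\{|aN(0,1)|\}$, for any sequence of estimators. Here $a=1-\varepsilon$. Letting $\varepsilon\downarrow0$ proves (b).

\medskip\noindent\emph{Proof of (c).} Suppose $T\delta=y$, and apply Lemma \ref{lem:pert} with $F=1$. For all large $k$,
\[
ck^2\le P(vy)=P(V\delta)\le Ck\|\delta\|.
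\]
This is impossible if $\|\delta\|<\infty$. \qed

\section*{References}

\begin{list}{}{\leftmargin=1.5em\itemindent=-1.5em\itemsep=0pt}
\item Bennett, A., Kallus, N., Mao, X., Newey, W., Syrgkanis, V. and Uehara, M. (2022). Inference on strongly identified functionals of weakly identified functions. arXiv:2208.08291.
\item Chan, K. C. G. (2013). Nuisance parameter elimination for proportional likelihood ratio models with nonignorable missingness and random truncation. \emph{Biometrika}, 100, 269--276.
\item Chang, T. and Kott, P. S. (2008). Using calibration weighting to adjust for nonresponse under a plausible model. \emph{Biometrika}, 95, 555--571.
\item Chen, X. and Pouzo, D. (2015). Sieve Wald and QLR inferences on semi/nonparametric conditional moment models. \emph{Econometrica}, 83, 1013--1079.
\item Chen, Y., Li, P. and Wu, C. (2020). Doubly robust inference with nonprobability survey samples. \emph{Journal of the American Statistical Association}, 115, 2011--2021.
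\item D'Haultf\oe uille, X. (2010). A new instrumental method for dealing with endogenous selection. \emph{Journal of Econometrics}, 154, 1--15.
\item Donoho, D. L. (1994). Statistical estimation and optimal recovery. \emph{Annals of Statistics}, 22, 238--270.
\item Efron, B. (2011). Tweedie's formula and selection bias. \emph{Journal of the American Statistical Association}, 106, 1602--1614.
\item Ibragimov, I. (2001). Estimation of analytic functions. In \emph{State of the Art in Probability and Statistics}, IMS Lecture Notes--Monograph Series, 36, 359--383.
\item Kim, J. K. and Morikawa, K. (2023). An empirical likelihood approach to reduce selection bias in voluntary samples. \emph{Calcutta Statistical Association Bulletin}, 75, 8--27.
\item Kim, J. K., Park, S., Chen, Y. and Wu, C. (2021). Combining non-probability and probability survey samples through mass imputation. \emph{Journal of the Royal Statistical Society, Series A}, 184, 941--963.
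\item Lee, D., Morikawa, K. and Kim, J. K. (2026). A semiparametric model approach to data integration under missing not at random. arXiv:2610.41937.
\item Lee, S., Ma, Y. and Zhao, J. (2023). Doubly flexible estimation under label shift. arXiv:2307.04250.
\item Li, W., Miao, W. and Tchetgen Tchetgen, E. (2023). Non-parametric inference about mean functionals of non-ignorable non-response data without identifying the joint distribution. \emph{Journal of the Royal Statistical Society, Series B}, 85, 913--935.
\item Liu, Y., Yuan, M., Li, P. and Wu, C. (2024). Statistical inference with nonignorable non-probability survey samples. arXiv preprint, October 2024.
\item Luo, X. and Tsai, W. Y. (2012). A proportional likelihood ratio model. \emph{Biometrika}, 99, 211--222.
\item Rathouz, P. J. and Gao, L. (2009). Generalized linear models with unspecified reference distribution. \emph{Biostatistics}, 10, 205--218.
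\item Robbins, H. (1956). An empirical Bayes approach to statistics. \emph{Proceedings of the Third Berkeley Symposium on Mathematical Statistics and Probability}, 1, 157--163.
\item Santos, A. (2011). Instrumental variable methods for recovering continuous linear functionals. \emph{Journal of Econometrics}, 161, 129--146.
\item Severini, T. A. and Tripathi, G. (2012). Efficiency bounds for estimating linear functionals of nonparametric regression models with endogenous regressors. \emph{Journal of Econometrics}, 170, 491--498.
\item Tang, G., Little, R. J. A. and Raghunathan, T. E. (2003). Analysis of multivariate missing data with nonignorable nonresponse. \emph{Biometrika}, 90, 747--764.
\item Trefethen, L. N. (2013). \emph{Approximation Theory and Approximation Practice}. SIAM.
\item van der Vaart, A. W. and Wellner, J. A. (1996). \emph{Weak Convergence and Empirical Processes}. Springer.
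\item Wilhelmsen, D. R. (1974). A Markov inequality in several dimensions. \emph{Journal of Approximation Theory}, 11, 216--220.
\item Wu, C. (2022). Statistical inference with non-probability survey samples. \emph{Survey Methodology}, 48, 283--311.
\item Zhao, J. and Ma, Y. (2022). A versatile estimation procedure without estimating the nonignorable missingness mechanism. \emph{Journal of the American Statistical Association}, 117, 1916--1930.
\end{list}

\end{document}
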